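# Mean Field Games with Reflection: The Osgood Threshold for Existence and the Sharp Rate of Penalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Mean Field Games (MFGs) whose state is normally reflected in a domain $D$, and their approximation by penalization. For Lipschitz dynamics with controlled and possibly degenerate volatility, we extend the existence of relaxed equilibria from convex domains to bounded Lipschitz domains whose defect of convexity is governed by an Osgood modulus. The equilibria are exactly the limits of approximate equilibria of the penalized games. The Osgood condition is optimal: for every modulus that violates it, we construct a planar $C^1$ domain and a game with no equilibrium. Under stronger hypotheses we also find the speed of convergence. Suppose that $D$ is bounded and convex, the noise is additive and isotropic, the data and the initial density are bounded, there is no boundary cost, the Hamiltonian is $C^{1,1}$ in the momentum, and the costs are Lipschitz and Lasry–Lions monotone. Then the total variation error of the equilibrium marginals is of exact order $n^{-1/2}$, where $n$ is the penalty parameter. No smoothness of the boundary is needed.

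## 1. Introduction

Mean Field Games, introduced by Lasry and Lions [14] and by Huang, Malhamé and Caines [10], describe equilibria among many small agents. We consider agents kept in the closure of a domain $D\subset\mathbb R^d$ by reflection. Given a flow $(\mu_t)$ of probability measures, an agent solves

$$
\left\{\begin{aligned}
&\inf_\alpha\ \mathbb E\Big[\int_0^T f(t,X_t,\mu_t,\alpha_t)\,dt+\int_0^T h(t,X_t,\mu_t)\cdot dK_t+g(X_T,\mu_T)\Big],\\
&dX_t+dK_t=b(t,X_t,\mu_t,\alpha_t)\,dt+\sigma(t,X_t,\mu_t,\alpha_t)\,dB_t,\qquad X_0\sim\lambda,\\
&X_t\in\bar D,\qquad dK_t\ \text{is an outward normal at }X_t .
\end{aligned}\right.\tag{1.1}
$$

The flow is an equilibrium if it is the law of an optimal state.

Games of this kind have been studied for queueing models [3], through Neumann problems in smooth domains [18], and through Lacker's relaxed controls [13, 11]. Our starting point is the main theorem of Laayoun and Missaoui [12]. For convex $D$, they replace the reflection by the penalty

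$$
dK_t=n\,(X_t-\pi(X_t))\,dt,\tag{1.2}
$$

where $\pi$ is the projection on $\bar D$. They obtain an equilibrium of (1.1) as a limit of penalized equilibria. Their argument relies on convexity and gives no rate.

More is known about a single diffusion. Tanaka [23] treated reflection in convex domains. Lions and Sznitman [15] and Saisho [19] treated non-convex domains under a uniform exterior sphere condition. Penalization of controlled diffusions in these two settings is due to Menaldi [16] and to Ren and Wu [17]. Słomiński [22] proved the pathwise rate $(\log n/n)^{1/4}$ in general convex domains, and Alexander and Kim [1] estimated the error of a related approximation of parabolic equations. For stationary laws, the order $n^{-1/2}$ appears in [4] and, with interaction and a $C^2$ convex boundary, in [20]. Finite-time estimates for uncontrolled McKean–Vlasov dynamics, built on a boundary layer bound of order $n^{-1/4}$, are given in [21]. We know of no earlier rate for penalized MFG equilibria.

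We improve the theorem of [12] in three respects.

* **Existence beyond convexity** (Theorem 2.2). Equilibria exist in bounded Lipschitz domains that are semiconvex with a modulus $\omega$ satisfying $\int_0 dr/\omega(r)=\infty$. Such domains need not have exterior spheres. The volatility may be controlled and degenerate. We also characterize all equilibria as limits of approximate penalized equilibria.
* **The exact rate** (Theorem 4.1). Under Assumptions (R) and (L), which include a bounded convex domain, additive isotropic noise and monotone costs, the total variation error is bounded above and below by multiples of $n^{-1/2}$. The upper bound for best responses needs no monotonicity.
* **Optimality of the geometry** (Theorem 5.1). For every non-Osgood modulus, existence fails for some domain and some noiseless game. In particular it can fail in $C^{1,\alpha}$ domains, for every $\alpha<1$.

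Section 2 gives the assumptions, the relaxed formulations and the existence theorem, which is proved in Section 3. Section 4 treats the rate of convergence. Section 5 contains the counterexample.

## 2. Assumptions and Existence of Equilibria

Let $\mathcal C^d=C([0,T];\mathbb R^d)$, with the supremum norm $\|\cdot\|$. We write $\mathcal P_q$ for the laws with a finite $q$-th moment, $W_2$ for the Wasserstein distance, and $|m|_2^2=\int|x|^2\,m(dx)$. A *flow* is an element $\mu$ of $\mathcal P_2(\mathcal C^d)$, and $\mu_t$ are its marginals.

The control set $U\subset\mathbb R^N$ is compact, and $\mathcal U$ is the compact space of measures $q_t(du)\,dt$ on $[0,T]\times U$ with $q_t\in\mathcal P(U)$. The canonical space is $\Omega=\mathcal C^d\times\mathcal C^d\times\mathcal U$, with coordinates $(X,K,Q)$.

**Assumption (A).**

* **(A.1)** The functions $b,\sigma,f,g$ are measurable in $t$ and continuous in $(x,m,u)\in\mathbb R^d\times\mathcal P_2(\mathbb R^d)\times U$. The $\mathbb R^d$-valued function $h$ is continuous in $(t,x,m)$.
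* **(A.2)** The functions $b,\sigma$ are Lipschitz in $(x,m)$, uniformly in $(t,u)$, and $|b|+|\sigma|\le C(1+|x|+|m|_2)$.
* **(A.3)** $|f|+|g|\le C(1+|x|+|m|_2)^2$, and $|h|\le C(1+|x|+|m|_2)^\theta$ for some $\theta\in[0,1]$.
* **(A.4)** $\lambda\in\mathcal P_q(\bar D)$ for some $q>2$ with $q\ge2+\theta$.

**Remark 2.1.** These are the hypotheses of [12] on the data, except that [12] allows $\theta=1$ with any $q>2$. For $q<3$ the cost may then be undefined. Take $D=\mathbb R\times(-1,1)$, $b=0$, $\sigma=(0,x_1)^\top$, and $h=(0,x_1x_2)$ on $\bar D$. Then $\int h\cdot dK=X_0^1|K|_T$. Itô's formula for the square of the second coordinate gives $\mathbb E[|K|_T\mid X_0]=T(X_0^1)^2/2+O(1)$, so a third moment is needed. For bounded $D$, (A.4) is automatic.

The outward normal cone at $x\in\bar D$ is

$$
N(x)=\{\nu:\ \langle\nu,y-x\rangle\le o(|y-x|)\ \text{as }y\to x,\ y\in\bar D\}.
$$

It is the usual one for convex domains and for $C^1$ domains, and it equals $\{0\}$ for $x\in D$.

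A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is *Osgood* if $\int_0^1dr/\omega(r)=\infty$. We call $D$ *$\omega$-semiconvex* if, for some $C_0>0$,

$$
\langle\nu,y-x\rangle\le|\nu|\,\Theta(|y-x|)\quad\text{for all }x,y\in\bar D,\ \nu\in N(x),\qquad \Theta(r):=C_0\,r\,\omega(r).\tag{2.1}
$$

**Assumption (D).** The nonempty open set $D$ is either convex, or a bounded Lipschitz domain that is $\omega$-semiconvex for an Osgood modulus $\omega$.

A convex domain satisfies (2.1) with $\omega(r)=r$. In general this modulus corresponds to the uniform exterior sphere condition. A bounded $C^1$ domain is $\omega$-semiconvex if its unit normal has modulus of continuity $C\omega$. Thus (D) allows log-Lipschitz normals, for which the curvature may be unbounded below.

### 2.1. The relaxed game with penalized dynamics

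Put $\rho(x)=\operatorname{dist}(x,\bar D)$, and let $\pi(x)$ be a nearest point of $\bar D$. It is unique for almost every $x$, and $\nabla(\rho^2/2)=x-\pi(x)$ almost everywhere. Define

$$
V_n=\tfrac12\rho^2*\eta_n,\qquad\beta_n=n\nabla V_n .
$$

For convex $D$ we take $\eta_n=\delta_0$, which gives (1.2). Otherwise $\pi$ is discontinuous, and we take for $\eta_n$ a smooth probability density supported in $B(0,1/n)$. In both cases $\beta_n$ is Lipschitz.

A *control system* is a filtered probability space carrying an $\mathcal F_0$-measurable $X_0\sim\lambda$, a predictable $\mathcal P(U)$-valued process $Q$, and a vector $M$ of orthogonal continuous martingale measures with intensity $Q_t(du)\,dt$. Given a flow $\mu$, consider

$$
X_t+K_t=X_0+\int_0^t\!\!\int_U b(s,X_s,\mu_s,u)\,Q_s(du)\,ds+\int_0^t\!\!\int_U\sigma(s,X_s,\mu_s,u)\,M(du,ds).\tag{2.2}
$$

A *state of level $n\in\mathbb N$* is a continuous adapted solution $(X,K)$ of (2.2) with $K_t=\int_0^t\beta_n(X_s)\,ds$. Each control system carries exactly one. Let $\mathcal R_n(\mu)$ be the set of laws of $(X,K,Q)$ obtained in this way. Set

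$$
J(\mu,P)=\mathbb E^P\Big[\int_0^T\!\!\int_U f(t,X_t,\mu_t,u)\,Q_t(du)\,dt+\int_0^Th(t,X_t,\mu_t)\cdot dK_t+g(X_T,\mu_T)\Big],
$$

and $J_n^*(\mu)=\inf_{P\in\mathcal R_n(\mu)}J(\mu,P)$.

**Definition 2.1.** A law $P\in\mathcal R_n(\mu)$ is an *$\varepsilon$-solution of level $n$ with flow $\mu$* if

$$
W_2(\mu,P\circ X^{-1})\le\varepsilon\qquad\text{and}\qquad J(\mu,P)\le J_n^*(\mu)+\varepsilon .
$$

When $\varepsilon=0$, we call $P$ a *relaxed MFG solution* and $\mu$ an *equilibrium flow*.

Lacker [13, Theorem 3.6] proves existence for games without reflection or boundary cost whose data satisfy (A). The data $(b-\beta_n,\sigma,f+h\cdot\beta_n,g)$ are of this type, so we have the following.

**Theorem 2.1** (Lacker). *Under (A) and (D), there is a relaxed MFG solution of every level $n\in\mathbb N$.*

### 2.2. The relaxed game with reflected dynamics

A *state of level $\infty$* is a continuous adapted solution of (2.2) such that $X$ stays in $\bar D$, $K$ has finite variation $|K|$, and

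$$
\frac{dK}{d|K|}(t)\in N(X_t)\qquad d|K|\text{-a.e.}\tag{2.3}
$$

We define $\mathcal R_\infty$, $J_\infty^*$ and solutions of level $\infty$ as above.

We use the representation theorem of El Karoui and Méléard [7]. It states that a continuous local martingale starting at $0$ with bracket $\iint\sigma\sigma^\top Q_t(du)\,dt$ can be written as $\iint\sigma\,dM$ on an extension of the probability space. In particular, our formulation is equivalent to the martingale problem used in [12].

Our first main result is the following.

**Theorem 2.2.** *Under (A) and (D), the reflected game has a relaxed MFG solution. Moreover:*

**1)** *Let $P^j$ be $\varepsilon_j$-solutions of finite levels $n_j$ with flows $\mu^j$, where $n_j\to\infty$ and $\varepsilon_j\to0$. Then $(P^j)$ is relatively compact in $\mathcal P_2(\Omega)$, and every limit point $P$ is a relaxed MFG solution of the reflected game. Along the corresponding subsequence,*

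$$
\mu^j\to\mu:=P\circ X^{-1}\ \text{ in }\mathcal P_2(\mathcal C^d),\qquad J(\mu^j,P^j)\to J(\mu,P).
$$

**2)** *Every relaxed MFG solution of the reflected game is the limit of such a sequence.*

**Remark 2.2.** One cannot require $\varepsilon_j=0$ in 2). Take $D=(-1,1)$, $T=1$, $\lambda=\delta_1$, $U=[-1,1]$, $b=u$, $\sigma=f=h=0$ and $g=-(x-1)^+$. Every admissible reflected law is a solution, including the one with $X_t=1-t$. Every penalized solution has $X_T>1$. Hence the convergence in [12, Theorem 2.2] must be read as convergence of a subsequence to *some* solution.

## 3. Proof of Theorem 2.2

**Strategy of the proof.** As in [12], we prove compactness and then identify the limit. The new difficulty is that reflection is not a monotone perturbation of the dynamics. We compare two states through a concave function of their squared distance. This is the classical device of Osgood, Bihari and Yamada–Watanabe. It is used for reflected equations with non-Lipschitz coefficients in [9], and here we apply it to the boundary term.

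After a translation we may assume $0\in D$. We set $1/\infty=0$. To a state of level $n$ we attach the increasing process

$$
\Lambda_t=n\int_0^t(\rho*\eta_n)(X_s)\,ds\quad(n<\infty),\qquad\Lambda_t=|K|_t\quad(n=\infty).
$$

In all cases $d|K|\le d\Lambda$.

### 3.1. Uniform estimates and relative compactness

**Lemma 3.1.**

**(a)** *For every state of level $n\le\infty$ and every continuous path $z$,*

$$
\langle z_t-X_t,dK_t\rangle\le\big[\Theta(|z_t-X_t|+e_t)+e_t\big]\,d\Lambda_t,\qquad e_t=\rho(X_t)+\rho(z_t)+2/n.\tag{3.1}
$$

**(b)** *There are $r_0\in(0,\infty]$, constants $c,C>0$, and a smooth $\psi$ with bounded Hessian such that, for $n\ge1/r_0$,*

$$
d\Lambda_t\le\langle\nabla\psi(X_t),dK_t\rangle\quad\text{on }\{\rho(X_t)\le r_0\}.
$$

*For finite $n\ge 1/r_0$, also $n|\nabla V_n|^2\ge cnV_n-C$ on $\{\rho\le r_0\}$. We have $r_0=\infty$ if $D$ is convex, and $r_0\le1$ otherwise.*

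**(c)** *Let deterministic paths $(x^j,k^j,\Lambda^j)$ satisfy $d|k^j|\le d\Lambda^j$ and (3.1) at levels $n_j\to\infty$. Suppose that $(x^j,k^j)\to(x,k)$ uniformly, that $x$ stays in $\bar D$, and that $\liminf_j\Lambda_T^j<\infty$. Then $k$ has finite variation and $(x,k)$ satisfies (2.3).*

*Proof.* (a) Let $|y-x|\le1/n$ and $\nu=y-\pi(y)$. Then $\nu\in N(\pi(y))$ and $|\nu|=\rho(y)$. Write

$$
z-x=(z-\pi(z))+(\pi(z)-\pi(y))-\nu+(y-x).
$$

By (2.1),

$$
\langle\nu,z-x\rangle\le\rho(y)\big[\rho(z)+\Theta(|\pi(z)-\pi(y)|)+1/n\big].
$$

Also $|\pi(z)-\pi(y)|\le|z-x|+\rho(z)+\rho(x)+2/n$. Averaging in $y$ gives (3.1) for finite $n$. For $n=\infty$, apply (2.1) to $X_t$ and $\pi(z_t)$.

(b) Suppose $D$ is convex and contains $B(0,r)$. Then $\langle y,\nu\rangle\ge r|\nu|$ for $\nu\in N(y)$, and hence $\langle x,x-\pi(x)\rangle\ge r\rho(x)$. Take $\psi=|x|^2/(2r)$, and note that $|\nabla V_n|^2=2V_n$.

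Otherwise let $D_\varepsilon=\{z:\bar B(z,\varepsilon)\subset\bar D\}$. Since $D$ is a bounded Lipschitz domain, there is $A$ such that every boundary point lies within $A\varepsilon$ of $D_\varepsilon$ for all small $\varepsilon$. Fix such an $\varepsilon\le1$ with $\Theta((A+2)\varepsilon)\le\varepsilon/4$.

Let $\nu\in N(y)$ be a unit vector, let $|x-y|\le\varepsilon/2$, and let $z$ be a point of $D_\varepsilon$ nearest to $x$. Then $|z-y|\le(A+1)\varepsilon$ and $z+\varepsilon\nu\in\bar D$. By (2.1), $\langle\nu,z-y\rangle+\varepsilon\le\varepsilon/4$. Therefore $\langle\nu,x-z\rangle\ge\varepsilon/4$.

Let $\psi$ be the function $(2/\varepsilon)\operatorname{dist}^2(\cdot,D_\varepsilon)$, mollified at scale $\varepsilon/4$ and cut off outside a large ball. We have shown that

$$
\langle\nabla\psi(x),\nu\rangle\ge|\nu|\qquad\text{whenever }\nu\in N(y),\ |x-y|\le\varepsilon/4 .
$$

This settles $n=\infty$. Put $r_0=\varepsilon/12$. If $\rho(x)\le r_0$ and $|x'-x|\le1/n\le r_0$, then $|x-\pi(x')|\le\varepsilon/4$. Averaging in $x'$ gives $\langle\nabla\psi,\nabla V_n\rangle\ge\rho*\eta_n$ on $\{\rho\le r_0\}$, which is the first claim. It also gives $|\nabla V_n|\ge c(\rho-1/n)^+$ there. Since $V_n\le(\rho+1/n)^2/2$, the second claim follows.

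(c) Along a subsequence, $d\Lambda^j\to d\Lambda$ and $dk^j\to dk$ weakly, with $d|k|\le d\Lambda$. Put $\nu=dk/d\Lambda$. Pass to the limit in (3.1) for constant $z$ in a countable dense subset of $\bar D$. For $\Lambda$-a.e. $t$, we get $\langle\nu_t,z-x_t\rangle\le\Theta(|z-x_t|)$ for all $z\in\bar D$. Since $\Theta(r)=o(r)$, this gives $\nu_t\in N(x_t)$. ∎

In the next three lemmas, levels are at least $1/r_0$, and flows satisfy $\sup_t|\mu_t|_2\le L$ for a fixed $L$. All estimates are uniform over these levels and flows, and over control systems.

**Lemma 3.2.** *For every $p\ge1$,*

$$
\mathbb E\big[\|X\|^{2p}+\|K\|^{2p}+\Lambda_T^p\mid\mathcal F_0\big]\le C_p(1+|X_0|)^{2p}.\tag{3.2}
$$

*Moreover, $\|\rho(X)\|\to0$ in probability as $n\to\infty$, and the variables*

$$
(1+\|X\|+\|K\|)^2+(1+\|X\|)^\theta\Lambda_T\tag{3.3}
$$

*are uniformly integrable.*

*Proof.* Choose a smooth radial function $\zeta\ge1$ that is nondecreasing in $|x|$ and equals $|x|^2$ for large $|x|$. In the non-convex case, take $R$ with $D\subset B(0,R)$, and let $\zeta$ be constant on $B(0,R+1)$. In both cases $\langle\nabla\zeta(X),dK\rangle\ge0$. Itô's formula gives

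$$
\mathbb E\zeta(X_t)\le C+C\int_0^t\big(\mathbb E\zeta(X_s)+|\mu_s|_2^2\big)\,ds,\tag{3.4}
$$

with $C$ independent of $L$. The same formula, with localization and the Burkholder–Davis–Gundy and Gronwall inequalities, gives (3.2) for $X$. Equation (2.2) then gives it for $K$.

We next estimate $\rho(X)$ for finite $n$. The function $\rho^2-|x|^2$ is concave, so $D^2V_n\le I$. Jensen's inequality gives $|\nabla V_n|^2\le2V_n$. Hence $D^2(V_n^p)\le p(2p-1)V_n^{p-1}I$ for $p\ge2$.

Fix $0<a\le r_0\wedge1$ and $R'>0$, and stop $X$ when $\rho(X)\ge a$ or $|X|\ge R'$. By Lemma 3.1(b), until then the drift of $V_n^p(X)$ is at most

$$
pV_n^{p-1}(C-cnV_n)\le C'n^{1-p}.
$$

In the convex case $V_n$ is only $C^{1,1}$, and this Itô inequality is obtained by mollification. We have $V_n(X_0)\le n^{-2}$. If $n\ge2/a$, we also have $V_n\ge a^2/8$ on $\{\rho\ge a\}$. Thus

$$
\mathbb P\big(\|\rho(X)\|\ge a,\ \|X\|<R'\mid\mathcal F_0\big)\le C_{p,a,R'}\,n^{1-p}.\tag{3.5}
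$$

Together with the bound on $X$, this proves the convergence in probability. In the non-convex case, take $R'=R+2$. Then $\rho(X)$ reaches $a$ before $|X|$ reaches $R'$, so the restriction $\|X\|<R'$ can be dropped from (3.5).

Let $\tau$ be the first time at which $\rho(X)\ge r_0$, capped at $T$. Itô's formula for $\psi(X)$ and Lemma 3.1(b) give (3.2) for $\Lambda_\tau$. The event $\{\tau<T\}$ can occur only if $D$ is non-convex and $n<\infty$. Its conditional probability is then $O(n^{-k})$ for every $k$, by (3.5), while $\Lambda_T\le Cn(1+\|X\|)$. The Cauchy–Schwarz inequality completes the proof of (3.2).

Finally, by (3.2), the variable (3.3) equals $(1+|X_0|)^{2+\theta}Y$ with $\mathbb E[Y^2\mid\mathcal F_0]\le C$. The first factor has a fixed law and is integrable by (A.4). This gives uniform integrability. ∎

**Lemma 3.3.** *For every $a>0$ there are $\varepsilon>0$ and $n_0$ with the following property. Let $(X,K)$ and $(X',K')$ be states on the same control system, of levels $n,n'\in[n_0,\infty]$, with flows satisfying $W_2(\mu,\mu')\le\varepsilon$. Then*

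$$
\mathbb P(\|X-X'\|+\|K-K'\|>a)\le a .
$$

*Proof.* Let $\varepsilon\in(0,1)$ and $n,n'\ge2/\varepsilon$. Put $Y=|X-X'|^2$ and $\kappa(y)=y+\Theta(\sqrt y)$. Let $\tau$ be the first time at which $Y\ge a^2$ or $\rho(X)+\rho(X')\ge\varepsilon$, capped at $T$.

Apply (3.1) to each state, with the other in the role of $z$. On $[0,\tau]$ we obtain, for a martingale $\mathcal N$,

$$
\begin{aligned}
dY&\le C(Y+\varepsilon^2)\,dt+2\big[\Theta(\sqrt Y+2\varepsilon)+2\varepsilon\big](d\Lambda+d\Lambda')+d\mathcal N\\
&\le C\kappa(Y+\varepsilon)\,(dt+d\Lambda+d\Lambda')+d\mathcal N .
\end{aligned}
$$

The second line uses $\sqrt Y+2\varepsilon\le3\sqrt{Y+\varepsilon}$ and $\Theta(3r)\le9\Theta(r)$.

The function $\Gamma_\varepsilon(y)=\int_0^ydr/\kappa(r+\varepsilon)$ is $C^1$, increasing and concave. Hence $d\Gamma_\varepsilon(Y)\le\Gamma_\varepsilon'(Y)\,dY$. By (3.2), $\mathbb E\Gamma_\varepsilon(Y_\tau)\le C$ with $C$ independent of $\varepsilon$. Therefore

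$$
\mathbb P(\|X-X'\|\ge a)\le\frac{C}{\Gamma_\varepsilon(a^2)}+\mathbb P\big(\|\rho(X)\|+\|\rho(X')\|\ge\varepsilon\big).
$$

Concavity of $\omega$ gives $r\le C\omega(r)$ near $0$. By the Osgood condition,

$$
\lim_{\varepsilon\downarrow0}\Gamma_\varepsilon(a^2)=\int_0^a\frac{2\,dr}{r+C_0\omega(r)}=\infty .
$$

Choose first $\varepsilon$ small and then $n_0$ large. By Lemma 3.2, this makes $\|X-X'\|$ arbitrarily small in probability, and hence in $L^2$ by uniform integrability. The assertion for $K-K'$ follows from (2.2) and (A.2). ∎

**Lemma 3.4.** *Let $n_j\to\infty$ be finite levels.*

**(a)** *For each flow $\mu$, each control system carries a unique state of level $\infty$. If $\mu^j\to\mu$, this state is the uniform limit in probability of the states of level $n_j$ with flows $\mu^j$.*

**(b)** *For arbitrary flows $\mu^j$, every sequence $P^j\in\mathcal R_{n_j}(\mu^j)$ is relatively compact in $\mathcal P_2(\Omega)$.*

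*Proof.* (a) By Lemma 3.3, the states $(X^n,K^n)$ with flow $\mu$ form a Cauchy sequence in probability. Their limit satisfies (2.2), and it stays in $\bar D$ by Lemma 3.2. Along an almost surely convergent subsequence, Fatou's lemma gives $\liminf\Lambda_T^n<\infty$ almost surely. Lemma 3.1(c) then yields (2.3). Uniqueness and the last assertion follow from Lemma 3.3.

(b) Realize each $P^j$ on a control system. On that system, consider also the state of a fixed finite level $k$ with flow $\mu^j$. These auxiliary states solve equations whose coefficients have linear growth uniformly in $j$. They are therefore tight, by Aldous's criterion.

For $k$ and $j$ large, Lemma 3.3 shows that they are arbitrarily close in probability to the original states. Since $\mathcal U$ is compact, $(P^j)$ is totally bounded in the Prokhorov metric, and hence tight. Uniform integrability of (3.3) gives relative compactness in $\mathcal P_2(\Omega)$. ∎

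### 3.2. Admissibility and optimality of the limit

**Step 1: Admissibility.** Let $n_j\to\infty$ and $\mu^j\to\mu$, and let $P^j\in\mathcal R_{n_j}(\mu^j)$ converge to $P$. We claim that

$$
P\in\mathcal R_\infty(\mu)\qquad\text{and}\qquad J(\mu^j,P^j)\to J(\mu,P).\tag{3.6}
$$

It suffices to argue along subsequences. By (3.2) and Skorokhod's representation, we may assume that $(X^j,K^j,Q^j)\to(X,K,Q)$ almost surely, and that $\Lambda_T^j$ converges almost surely to a finite limit. By Lemmas 3.2 and 3.1(c), $X$ stays in $\bar D$ and (2.3) holds.

The measures $Q^j$ all have the same time marginal. Their weak convergence therefore extends to bounded integrands that are measurable in $t$ and continuous in $u$. With dominated convergence, this gives, for $\varphi\in\{b,\sigma\sigma^\top,f\}$ and every $t$,

$$
\int_0^t\!\!\int_U\varphi(s,X_s^j,\mu_s^j,u)\,Q_s^j(du)\,ds\longrightarrow\int_0^t\!\!\int_U\varphi(s,X_s,\mu_s,u)\,Q_s(du)\,ds .
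$$

By uniform integrability of (3.3), the martingale identities pass to the limit. Thus $X+K-X_0-\iint b\,Q(du)\,ds$ is a martingale in the filtration of $(X,K,Q)$, with bracket $\iint\sigma\sigma^\top Q(du)\,ds$. The representation theorem gives $P\in\mathcal R_\infty(\mu)$.

Next, $h(t,X_t^j,\mu_t^j)$ converges uniformly in $t$ to the continuous function $h(t,X_t,\mu_t)$. Almost surely, $dK^j\to dK$ weakly with bounded total variations. So the boundary costs converge almost surely, as do the running and terminal costs. The total cost is dominated by a multiple of (3.3), which proves (3.6).

**Step 2: Optimality.** We first show that

$$
J_{n_j}^*(\mu^j)\to J_\infty^*(\mu)\qquad\text{whenever }n_j\to\infty\text{ and }\mu^j\to\mu .\tag{3.7}
$$

By Lemma 3.4(a), every element of $\mathcal R_\infty(\mu)$ is a limit of elements of $\mathcal R_{n_j}(\mu^j)$. With (3.6), this gives $\limsup J_{n_j}^*(\mu^j)\le J_\infty^*(\mu)$. For the reverse inequality, apply Lemma 3.4(b) and (3.6) to $1/j$-optimal laws.

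Now let $(P^j,\mu^j)$ be as in 1). Then $|\mu_s^j|_2^2\le C\,\mathbb E^{P^j}\zeta(X_s)+2\varepsilon_j^2$. By (3.4) and Gronwall's lemma, $\sup_{j,t}|\mu_t^j|_2<\infty$. Lemma 3.4(b) gives relative compactness.

If $P^j\to P$ along a subsequence, then $\mu^j\to\mu=P\circ X^{-1}$. By (3.6) and (3.7), $P\in\mathcal R_\infty(\mu)$ and

$$
J(\mu,P)=\lim_jJ(\mu^j,P^j)=J_\infty^*(\mu).
$$

This proves 1). Applying it to the solutions of Theorem 2.1 proves existence.

**Step 3: The converse.** Let $P$ be a reflected solution with flow $\mu$, realized on a control system. Let $P^n\in\mathcal R_n(\mu)$ be obtained from the same system. By Lemma 3.4, $P^n\to P$ in $\mathcal P_2(\Omega)$. By (3.6) and (3.7), $J(\mu,P^n)-J_n^*(\mu)\to0$. So $P^n$ is an $\varepsilon_n$-solution with flow $\mu$, where $\varepsilon_n\to0$. ∎

## 4. The Sharp Rate of Convergence of Penalized Equilibria

For flows $\mu,\mu'$, put $\mathsf d(\mu,\mu')=\sup_{t\le T}\|\mu_t-\mu_t'\|_{TV}$. Define the Hamiltonian

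$$
H(t,x,m,p)=\min_{u\in U}\{b(t,x,m,u)\cdot p+f(t,x,m,u)\}.
$$

**Assumption (R).** The domain $D$ is bounded and convex, $\sigma=\sqrt2\,I_d$, $h=0$, and $\lambda$ has a bounded density. The functions $b,f,g$ are bounded, and $g$ is Lipschitz in $x$, uniformly in $m$. The derivative $D_pH$ exists and is Lipschitz in $p$, uniformly in $(t,x,m)$.

The last condition holds, for example, if $U$ is convex, $b=b_0(t,x,m)+u$, and $f$ is uniformly strongly convex in $u$.

**Assumption (L).** The drift $b$ does not depend on $m$, and $f=f_0(t,x,u)+F(t,x,m)$. Each of the functions $G=F(t,\cdot,\cdot)$ and $G=g$ satisfies

$$
\int\big(G(x,m)-G(x,m')\big)(m-m')(dx)\ge0,\qquad|G(x,m)-G(x,m')|\le C\|m-m'\|_{TV}.
$$

**Theorem 4.1.** *Assume (A) and (R).*

**1)** *For every flow $\mu$ and every $n\le\infty$, optimal laws exist in $\mathcal R_n(\mu)$, and they all have the same $X$-marginal $\Phi_n(\mu)$. There is $C$, independent of $\mu$ and $n$, such that*

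$$
\mathsf d\big(\Phi_n(\mu),\Phi_\infty(\mu)\big)+|J_n^*(\mu)-J_\infty^*(\mu)|\le Cn^{-1/2}.
$$

**2)** *If (L) also holds, each level $n\le\infty$ has exactly one equilibrium flow $\mu^n$, and $\mu^n\to\mu^\infty$ in $\mathcal P_2(\mathcal C^d)$. There are $c,C>0$ such that, for all $n\in\mathbb N$,*

$$
c\,n^{-1/2}\le\mathsf d(\mu^n,\mu^\infty)\le C\,n^{-1/2},\qquad|J_n^*(\mu^n)-J_\infty^*(\mu^\infty)|\le C\,n^{-1/2}.
$$

The penalty acts in a layer of volume of order $n^{-1/2}$, so a direct energy estimate yields only $n^{-1/4}$. We avoid this loss by comparing gradients in $L^1$, and then using monotonicity in a form that is linear in the error.

### 4.1. Comparison of the penalized and reflected semigroups

Constants below do not depend on $n$. Write

$$
\delta=n^{-1/2},\qquad O=\mathbb R^d\setminus\bar D,\qquad\gamma(dx)=e^{-n\rho(x)^2/2}\,dx .
$$

The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are those of $L^1(D)$ and $L^2(\mathbb R^d,\gamma)$. For $\psi$ defined on $\bar D$, put $\tilde\psi=\psi\circ\pi$. This extension has the same Lipschitz constant as $\psi$.

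Let $S_t^n$ be the semigroup of the driftless state of level $n$, and let $S_t=S_t^\infty$ be the Neumann heat semigroup of $D$. For finite $n$, the generator $\mathcal L_n=\Delta-\beta_n\cdot\nabla$ is self-adjoint in $L^2(\gamma)$, with form $\int|\nabla\varphi|^2d\gamma$ on $H^1(\gamma)$. We use three known consequences of convexity:

$$
\|\nabla S_t^n\varphi\|_\infty\le C\min\{\|\nabla\varphi\|_\infty,\ t^{-1/2}\|\varphi\|_\infty\}\qquad(n\le\infty),\tag{4.1}
$$

$$
\|D^2\varphi\|_2\le\|\mathcal L_n\varphi\|_2\qquad(\varphi\in\operatorname{Dom}\mathcal L_n),\tag{4.2}
$$

$$
\|\nabla S_t\varphi\|_1\le Ct^{-1/2}\|\varphi\|_1 .\tag{4.3}
$$

Estimate (4.1) is the Bakry–Émery gradient bound; see [2], and [24] for $n=\infty$. Estimate (4.2) is the integrated Bochner inequality for a convex potential [6]. Estimate (4.3) follows from a theorem of Wang and Yan [24, Theorem 1.2]: the Neumann heat kernel of any bounded convex domain satisfies

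$$
|\nabla_xp_t(x,y)|\le Ct^{-(d+1)/2}e^{-|x-y|^2/(Ct)} .
$$

In particular, $S_t$ maps $L^2(D)$ boundedly into $C(\bar D)$. Hence $t\mapsto S_t\psi$ is smooth on $(0,\infty)$ with values in $C(\bar D)$. Duality and the identity $\int_D\varphi\,\partial_tS_t\psi=-\int_D\nabla S_{t/2}\varphi\cdot\nabla S_{t/2}\psi$ give

$$
\|\partial_tS_t\psi\|_\infty\le Ct^{-1}\|\psi\|_\infty,\qquad\|S_t\operatorname{div}Z\|_\infty\le Ct^{-1/2}\|Z\|_\infty\quad\big(Z\in C_c^\infty(D;\mathbb R^d)\big).\tag{4.4}
$$

Part (b) of the next lemma is a weighted trace inequality of the kind used for the diffuse domain method [5]. Part (c) is what replaces smoothness of the boundary.

**Lemma 4.1.**

**(a)** $\displaystyle\int_O(1+\sqrt n\,\rho+\Delta\rho)\,d\gamma\le C\delta$.

**(b)** *For $\varphi\in H^1(\gamma)$,*

$$
\int_O|\varphi|\,d\gamma\le C\delta\,\|\varphi\|_2^{1/2}\big(\|\varphi\|_2+\|\nabla\varphi\|_2\big)^{1/2}.
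$$

**(c)** *Let $G\in H^1(\gamma;\mathbb R^d)$ be bounded, let $\psi$ be Lipschitz on $\bar D$, and let $0<r\le T^{2/3}$. Then*

$$
\Big|\int_OG\cdot\nabla\tilde\psi\,d\gamma\Big|\le C\delta\Big(r^{1/2}\|DG\|_2\|\nabla\psi\|_\infty+r^{-1}\|G\|_\infty\|\psi\|_\infty\Big).
$$

*Proof.* (a) The function $\rho$ is convex. In $O$ it is locally $C^{1,1}$, with $|\nabla\rho|=1$ and $\Delta\rho\ge0$. By Steiner's formula, the area $A(s)$ of $\{\rho=s\}$ is a polynomial in $s>0$. The divergence theorem gives $\int_{\{s<\rho<s'\}}\Delta\rho\,dx=A(s')-A(s)$. So the integral in (a) equals

$$
\int_0^\infty e^{-ns^2/2}\big[(1+\sqrt n\,s)A(s)+A'(s)\big]\,ds\le C\delta .
$$

(b) Assume $0\in D$, and let $\xi(x)=x/\sqrt{1+|x|^2}$. Since $D$ is bounded and convex, $\xi\cdot\nabla\rho\ge c>0$ in $O$. Put

$$
\vartheta(s)=\int_s^\infty e^{-nr^2/2}\,dr\le C\delta e^{-ns^2/2}.
$$

For $\varphi\in C_c^\infty(\mathbb R^d)$, the integral of $\operatorname{div}(\vartheta(\rho)\varphi^2\xi)$ vanishes. Hence

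$$
c\int_O\varphi^2\,d\gamma\le\int\vartheta(\rho)\operatorname{div}(\varphi^2\xi)\,dx\le C\delta\,\|\varphi\|_2\big(\|\varphi\|_2+\|\nabla\varphi\|_2\big).
$$

This extends to $H^1(\gamma)$ by density. Conclude by the Cauchy–Schwarz inequality and $\gamma(O)\le C\delta$.

(c) Let $G_r=S_{r^2}^nG$, componentwise. The spectral theorem gives

$$
\|G-G_r\|_2\le r\|DG\|_2,\qquad\|D(G-G_r)\|_2\le\|DG\|_2 .
$$

By (b), the contribution of $G-G_r$ is bounded by the first term in (c).

For $G_r$, note that $\nabla\rho\cdot\nabla\tilde\psi=0$ almost everywhere in $O$, because $\pi$ is constant along normal rays. We may thus replace $G_r$ by

$$
G_r^{\rm tan}=G_r-(G_r\cdot\nabla\rho)\nabla\rho .
$$

This field is tangent to the level sets of $\rho$. Integrate by parts against a cutoff that depends only on $\rho$. Neither the cutoff nor the density of $\gamma$ contributes a derivative, so in the limit

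$$
\int_OG_r\cdot\nabla\tilde\psi\,d\gamma=-\int_O\tilde\psi\operatorname{div}G_r^{\rm tan}\,d\gamma .
$$

Since $D^2\rho\,\nabla\rho=0$, we have

$$
\operatorname{div}G_r^{\rm tan}=\operatorname{div}G_r-\nabla\rho\cdot DG_r\nabla\rho-(G_r\cdot\nabla\rho)\Delta\rho .
$$

By (4.1), its absolute value is at most $C\|G\|_\infty(r^{-1}+\Delta\rho)$. Part (a) gives the second term in (c). ∎

**Lemma 4.2.** *For bounded Borel $\varphi$ on $\mathbb R^d$, let $\mathcal E_t\varphi=(S_t^n\varphi)|_D-S_t(\varphi|_D)$. For $0<t\le T$,*

$$
\|\mathcal E_t\varphi\|_1\le C\delta\|\varphi\|_\infty,\qquad\|\nabla\mathcal E_t\varphi\|_1\le C\delta\min\{t^{-1/4}\|\nabla\varphi\|_\infty,\ t^{-3/4}\|\varphi\|_\infty\}.
$$

*Proof.* Let $\psi$ be bounded on $D$. For $0<s<t$, put $\varphi_s=S_s^n\varphi$ and $\psi_s=S_{t-s}\psi$. Test the equation of $\varphi_s$ with $\tilde\psi_s$, and that of $\psi_s$ with $\varphi_s|_D$. The gradient terms over $D$ cancel in $\frac{d}{ds}\int_D\varphi_s\psi_s$. Integrating in $s$ gives

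$$
\int_D\psi\,\mathcal E_t\varphi=-I_1-I_2,\qquad I_1=\int_0^t\!\!\int_O\partial_s\varphi_s\,\tilde\psi_s\,d\gamma\,ds,\quad I_2=\int_0^t\!\!\int_O\nabla\varphi_s\cdot\nabla\tilde\psi_s\,d\gamma\,ds.\tag{4.5}
$$

The time integrals are understood as improper integrals.

*The first bound.* Let $|\varphi|,|\psi|\le1$. By (4.1) and $\gamma(O)\le C\delta$,

$$
|I_2|\le C\delta\int_0^ts^{-1/2}(t-s)^{-1/2}\,ds\le C\delta .
$$

Let $Y$ be the driftless penalized process started at $x$. Convexity gives $2\langle x-y,\beta_n(y)\rangle\le n\rho(x)^2$ for all $y$. By Itô's formula, $\mathbb E|Y_r-x|^2\le(2d+n\rho(x)^2)r$. Since $\varphi_t(x)=\mathbb E\varphi_s(Y_{t-s})$, it follows from (4.1) that

$$
|\varphi_s(x)-\varphi_t(x)|\le Cs^{-1/2}(t-s)^{1/2}\big(1+\sqrt n\,\rho(x)\big).
$$

In $I_1$, write $\partial_s\varphi_s=\partial_s(\varphi_s-\varphi_t)$ and integrate by parts in $s$. The endpoint terms are $O(\delta)$. By (4.4) and Lemma 4.1(a), the remaining integral is at most $C\delta\int_0^ts^{-1/2}(t-s)^{-1/2}ds$. Taking the supremum over $\psi$ proves the first bound.

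*The gradient bound for Lipschitz $\varphi$.* Let $\|\nabla\varphi\|_\infty\le1$, and let $\psi=\operatorname{div}Z$ with $Z\in C_c^\infty(D;\mathbb R^d)$ and $|Z|\le1$. By (4.4) and (4.1),

$$
\|\psi_s\|_\infty\le C(t-s)^{-1/2},\qquad\|\nabla\psi_s\|_\infty\le C(t-s)^{-1}.
$$

Since $\|\nabla\varphi\|_2\le C$, the spectral theorem and (4.2) give

$$
\|D^2\varphi_s\|_2\le\|\partial_s\varphi_s\|_2\le Cs^{-1/2},\qquad\|\nabla\partial_s\varphi_s\|_2\le Cs^{-1}.
$$

Lemma 4.1(b) now yields

$$
|I_1|\le C\delta\int_0^ts^{-3/4}(t-s)^{-1/2}\,ds\le C\delta\,t^{-1/4}.
$$

Apply Lemma 4.1(c) with $G=\nabla\varphi_s$ and $r=(s(t-s))^{1/3}$. Its two terms then have the same size, and

$$
|I_2|\le C\delta\int_0^ts^{-1/3}(t-s)^{-5/6}\,ds\le C\delta\,t^{-1/6}.
$$

Taking the supremum over $Z$ in (4.5) gives $\|\nabla\mathcal E_t\varphi\|_1\le C\delta t^{-1/4}$.

*The gradient bound for bounded $\varphi$.* Write $\mathcal E_t\varphi=\mathcal E_{t/2}S_{t/2}^n\varphi+S_{t/2}\mathcal E_{t/2}\varphi$. Then combine the two previous bounds with (4.1) and (4.3). ∎

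### 4.2. Best responses and equilibria

For a state of any level, write $\bar b_t=\int_Ub(t,X_t,\mu_t,u)\,Q_t(du)$. Equation (2.2) reads $dX+dK=\bar b\,dt+\sqrt2\,dB$ for a Brownian motion $B$. By Girsanov's theorem, this equation has a weak solution, unique in law, for every bounded Borel feedback drift.

**Lemma 4.3.** *Let $n\le\infty$ and $0<\tau\le T$, and let $\varphi$ be bounded and Borel. Let $\mathcal H(t,x,p)$ be Borel, uniformly Lipschitz in $p$, and bounded at $p=0$. Then the equation*

$$
w(t)=S_{\tau-t}^n\varphi+\int_t^\tau S_{s-t}^nk_s\,ds,\qquad k_s=\mathcal H(s,\cdot,\nabla w(s)),\tag{4.6}
$$

*has a bounded solution with $|\nabla w(t)|\le C(\tau-t)^{-1/2}$. If $\varphi$ is Lipschitz, then $|\nabla w|\le C$. The constants depend on $\varphi$ and $\mathcal H$ only through their bounds, and not on $n$ or $\tau$. Every state of level $n$ satisfies*

$$
\mathbb E\varphi(X_\tau)=\int w(0)\,d\lambda+\mathbb E\int_0^\tau\big[\bar b_t\cdot\nabla w(t,X_t)-k_t(X_t)\big]\,dt.\tag{4.7}
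$$

*Proof.* By (4.1), the map defined by (4.6) on gradients is a contraction for the norm $\sup_te^{-A(\tau-t)}(\tau-t)^{1/2}\|\nabla w(t)\|_\infty$, if $A$ is large. For Lipschitz $\varphi$, omit the factor $(\tau-t)^{1/2}$. This gives the solution and the bounds.

Change the probability so that $B'=B+\int\bar b\,dt/\sqrt2$ is a Brownian motion. Then $X$ is the strong solution of the driftless equation. By the Markov property,

$$
\mathcal N_t=w(t,X_t)+\int_0^tk_s(X_s)\,ds
$$

is a bounded martingale in the filtration of $(X_0,B')$. Hence $d\mathcal N=Z\cdot dB'$ for a predictable $Z$.

Interior parabolic regularity gives $w\in W_{p,\rm loc}^{1,2}$ for all finite $p$. This holds in $(0,\tau)\times D$ if $n=\infty$, and in $(0,\tau)\times\mathbb R^d$ otherwise. Since $X_t$ has a density, $X$ spends zero time on $\partial D$. The Itô–Krylov formula, applied locally, therefore identifies $Z_t=\sqrt2\,\nabla w(t,X_t)$ almost everywhere.

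Under the original probability, $\mathcal N-\int\bar b\cdot\nabla w\,dt$ is thus a local martingale. It is bounded, and (4.7) follows. ∎

We also use the singular Gronwall lemma [8, Section 7.1]. Let $y\ge0$ be integrable and $0\le\alpha<1$. If

$$
y(t)\le A(\tau-t)^{-\alpha}+C\int_t^\tau(s-t)^{-1/2}y(s)\,ds,
$$

then $y(t)\le C'A(\tau-t)^{-\alpha}$ almost everywhere, where $C'$ depends only on $C$, $\alpha$ and $T$.

*Proof of Theorem 4.1.*

**Step 1: Optimal laws.** Fix $\mu$. Let $w^n$ solve (4.6) with $\tau=T$, $\varphi=g(\cdot,\mu_T)$ and $\mathcal H=H(t,x,\mu_t,p)$. Put

$$
a^n(t,x)=D_pH(t,x,\mu_t,\nabla w^n(t,x)),
$$

so that $|a^n|\le\|b\|_\infty$.

Suppress $(t,x,m)$ from the notation. For all $u,p,p'$ we have $f(u)\ge H(p')-b(u)\cdot p'$ and $H(p')\ge H(p)+D_pH(p)\cdot(p'-p)-C|p'-p|^2$. Optimizing in $p'$ gives

$$
b(u)\cdot p+f(u)-H(p)\ge c\,|b(u)-D_pH(p)|^2 .
$$

By (4.7) and Jensen's inequality, every $P\in\mathcal R_n(\mu)$ satisfies

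$$
\begin{aligned}
J(\mu,P)-\int w^n(0)\,d\lambda&=\mathbb E\int_0^T\!\!\int_U\big[b\cdot\nabla w^n+f-H(\nabla w^n)\big]\,Q_t(du)\,dt\\
&\ge c\,\mathbb E\int_0^T|\bar b_t-a^n(t,X_t)|^2\,dt .
\end{aligned}\tag{4.8}
$$

A Borel feedback attaining the minimum in $H$ makes the left side zero. Hence $J_n^*(\mu)=\int w^n(0)\,d\lambda$, and every optimal state has drift $a^n(t,X_t)$. Its law $\Phi_n(\mu)$ is therefore unique.

**Step 2: Values and optimal drifts.** Let $w^n$ and $w^\infty$ be any two solutions of (4.6), of levels $n$ and $\infty$, with the same $\varphi$ and with sources $k^n$ and $k^\infty$. On $D$ we have

$$
(w^n-w^\infty)(t)=\mathcal E_{\tau-t}\varphi+\int_t^\tau\mathcal E_{s-t}k_s^n\,ds+\int_t^\tau S_{s-t}(k_s^n-k_s^\infty)\,ds.\tag{4.9}
$$

For the functions of Step 1, put $y(t)=\|\nabla(w^n-w^\infty)(t)\|_1$. The terminal function is Lipschitz, $|k^n|\le C$, and $\|k_s^n-k_s^\infty\|_1\le Cy(s)$. Lemma 4.2 and (4.3) give

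$$
y(t)\le C\delta(T-t)^{-1/4}+C\int_t^T(s-t)^{-1/2}y(s)\,ds .
$$

Consequently,

$$
\|a^n(t)-a^\infty(t)\|_1\le Cy(t)\le C\delta(T-t)^{-1/4}.\tag{4.10}
$$

Taking $L^1$ norms in (4.9) now gives $\|(w^n-w^\infty)(0)\|_1\le C\delta$. Since $\lambda$ has a bounded density, $|J_n^*(\mu)-J_\infty^*(\mu)|\le C\delta$.

**Step 3: Marginals.** Fix $\tau\in(0,T]$ and a Borel function $\varphi$ with $|\varphi|\le1$. Let $z^n$ solve (4.6) with $\mathcal H=a^n(t,x)\cdot p$. By (4.7),

$$
\int\varphi\,d\Phi_n(\mu)_\tau=\int z^n(0)\,d\lambda .
$$

Put $\bar y(t)=\|\nabla(z^n-z^\infty)(t)\|_1$. The sources now satisfy $|k_s^n|\le C(\tau-s)^{-1/2}$ and

$$
k^n-k^\infty=(a^n-a^\infty)\cdot\nabla z^n+a^\infty\cdot\nabla(z^n-z^\infty).
$$

By (4.10), $\|k_s^n-k_s^\infty\|_1\le C\delta(\tau-s)^{-3/4}+C\bar y(s)$. Applying (4.9) to $z^n-z^\infty$ gives

$$
\bar y(t)\le C\delta(\tau-t)^{-3/4}+C\int_t^\tau(s-t)^{-1/2}\bar y(s)\,ds .
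$$

Thus $\bar y(t)\le C\delta(\tau-t)^{-3/4}$. This singularity is integrable, so (4.9) gives $\|(z^n-z^\infty)(0)\|_1\le C\delta$. The constant does not depend on $\varphi$, $\tau$ or $\mu$, which proves 1).

**Step 4: The upper bound for equilibria.** Assume (L). Equilibria exist at every level by Theorems 2.1 and 2.2. Let $P'$ be a solution of level $n\le\infty$ with flow $\mu'$. We claim that every flow $\mu$ satisfies

$$
\mathsf d(\mu',\mu)\le C\,\mathsf d(\Phi_n(\mu),\mu).\tag{4.11}
$$

Let $P$ be optimal against $\mu$ at level $n$, and put $\nu=\Phi_n(\mu)$. The set $\mathcal R_n$ does not depend on the flow, so $P$ and $P'$ are admissible against both $\mu$ and $\mu'$.

On a space carrying $P'$, change the drift $\bar b_t$ into $a^n(t,X_t)$ by Girsanov's theorem, where $a^n$ is the optimal drift for $\mu$. The law of $X$ becomes $\nu$. The relative entropy of the old probability with respect to the new one is $\frac14\mathbb E\int_0^T|\bar b-a^n|^2dt$. Pinsker's inequality and (4.8) give

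$$
c\,\mathsf d(\mu',\nu)^2\le J(\mu,P')-J(\mu,P).
$$

As in the Lasry–Lions uniqueness argument [14], we add the inequality $0\le J(\mu',P)-J(\mu',P')$. For a difference $\alpha$ of two flows, set

$$
\ell(\alpha)=\int_0^T\!\!\int\big(F(t,x,\mu_t)-F(t,x,\mu_t')\big)\,\alpha_t(dx)\,dt+\int\big(g(x,\mu_T)-g(x,\mu_T')\big)\,\alpha_T(dx).
$$

Monotonicity gives $\ell(\mu'-\mu)\le0$. Hence

$$
c\,\mathsf d(\mu',\nu)^2\le\ell(\mu'-\nu)\le\ell(\mu-\nu)\le C\,\mathsf d(\mu,\mu')\,\mathsf d(\mu,\nu).
$$

It follows that $\mathsf d(\mu,\mu')\le\mathsf d(\mu,\nu)+C\sqrt{\mathsf d(\mu,\mu')\,\mathsf d(\mu,\nu)}$. Young's inequality yields (4.11).

If $\mu$ is a second equilibrium flow of level $n$, then (4.11) shows that $\mu$ and $\mu'$ have the same marginals. So $\mu=\Phi_n(\mu)=\Phi_n(\mu')=\mu'$. Convergence in $\mathcal P_2(\mathcal C^d)$ follows from this uniqueness and Theorem 2.2.

Now take $\mu=\mu^\infty=\Phi_\infty(\mu^\infty)$ in (4.11). Part 1) gives $\mathsf d(\mu^n,\mu^\infty)\le C\delta$. By (L), $|J_n^*(\mu^n)-J_n^*(\mu^\infty)|\le C\,\mathsf d(\mu^n,\mu^\infty)$. Together with 1), this proves the bound on the values.

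**Step 5: The lower bound.** Let $(X,K)$ be an equilibrium state of finite level $n$, and put $I=\int_0^T\mu_t^n(O)\,dt$. Apply the Itô–Krylov formula to $\rho^2$. Using $\Delta\rho^2\le2d\,\mathbf 1_O$ and $2\rho|\bar b|\le n\rho^2+C\mathbf 1_O$, we obtain

$$
\mathbb E\rho(X_T)^2+n\,\mathbb E\int_0^T\rho(X_t)^2\,dt\le CI .
$$

Since $\rho$ vanishes outside $O$, the Cauchy–Schwarz inequality gives

$$
\mathbb E|K_T|\le n\,\mathbb E\int_0^T\rho(X_t)\,dt\le C\sqrt n\,I .
$$

On the other hand, the state equation implies

$$
|K_T|+\rho(X_T)\ge\big(\sqrt2\,|B_T|-T\|b\|_\infty-\operatorname{diam}D\big)^+ .
$$

The right side has a positive expectation that does not depend on $n$. Thus $\sqrt n\,I+\sqrt I\ge c$, which forces $I\ge c'\delta$. Since $\mu_t^\infty(O)=0$, we conclude that $\mathsf d(\mu^n,\mu^\infty)\ge I/T\ge c''\delta$. ∎

**Remark 4.1.** The order is also optimal for the values. Let $b=f=0$, let $\lambda$ be uniform on $D$, and let $g\in C_c^\infty(D)$ be nonnegative and nonzero. Invariance of $\gamma$ gives

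$$
J_\infty^*-J_n^*=|D|^{-1}\int_OS_T^ng\,d\gamma .
$$

The functions $S_T^ng$ are uniformly Lipschitz. By Lemma 4.2, they converge uniformly on $\bar D$ to the strictly positive function $S_Tg$. Hence $J_\infty^*-J_n^*\ge cn^{-1/2}$ for large $n$.

**Remark 4.2.** Theorem 4.1 also covers boundary costs $h=\nabla\chi$ with $\chi\in C_b^3(\mathbb R^d)$. By Itô's formula, such a cost amounts, up to a constant, to replacing $(f,g)$ by $(f+b\cdot\nabla\chi+\Delta\chi,\ g-\chi)$ at every level. This preserves (A), (R) and (L).

## 5. Non-existence without the Osgood Condition

Our last result shows that the class of moduli in Assumption (D) cannot be enlarged. As in [12] and Section 2.2, the agent optimizes over all admissible laws.

**Theorem 5.1.** *Let $\omega$ be a modulus with $\int_0^1dr/\omega(r)<\infty$. There are a bounded $\omega$-semiconvex $C^1$ domain $D\subset\mathbb R^2$ and data satisfying (A), with $\sigma=f=h=0$, for which the reflected game has no relaxed MFG solution. For $\omega(r)=r^\alpha$ with $0<\alpha<1$, the domain is of class $C^{1,\alpha}$.*

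*Proof.* Write points as $(x,y)$. Put

$$
w(x)=\operatorname{sign}(x)\min\{\omega(|x|),1\},\qquad\varphi(x)=\int_0^xw(r)\,dr,\qquad T=3+\int_0^1\frac{1+w(r)^2}{w(r)}\,dr<\infty .
$$

Let $D$ coincide with $\{y>-\varphi(x)\}$ in the square $[-2T-4,2T+4]^2$. Outside the square, close the boundary by a smooth arc with matching tangents. The unit normal has modulus of continuity $C\omega$, so $D$ is $\omega$-semiconvex.

Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Let $s(x)=\max\{-1,\min\{x,1\}\}$, and put

$$
A_+(m)=2\int\chi(y)s(x)\,dm,\qquad A_-(m)=2\int(1-\chi(y))s(x)\,dm .
$$

Take $U=[-1,1]$, $\lambda=\frac12\delta_{(0,3)}+\frac12\delta_{(0,0)}$, and

$$
b=\begin{cases}\chi(y)\,(u,0),&0\le t<1,\\(1-\chi(y))\,(A_+(m),0),&1\le t<2,\\(1-\chi(y))\,(0,-1),&2\le t\le T,\end{cases}
\qquad g=\big[\chi(y)A_-(m)-(1-\chi(y))\big]s(x).
$$

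Assumption (A) holds. Suppose that $\mu$ is an equilibrium flow. Admissible laws started from the two atoms can be combined freely, so each of the two conditional laws is optimal.

An *upper* agent, started at $(0,3)$, stays on the line $y=3$. It chooses any position $x_1\in[-1,1]$ during $[0,1]$ and does not move afterwards. Let $a\in[-1,1]$ be the mean position of these agents at time $1$.

Consider a *lower* agent, started at $(0,0)$. As long as it stays in the square, $-dK=(w(x),1)\,dl$, where $l$ is nondecreasing and increases only when $\xi:=y+\varphi(x)$ vanishes. The function $\xi$ is continuous and of finite variation, so $\mathbf 1_{\{\xi=0\}}d\xi=0$. This gives

$$
dl=-\mathbf 1_{\{\xi=0\}}\frac{b_2+w(x)b_1}{1+w(x)^2}\,dt.\tag{5.1}
$$

The velocity is therefore either $b$ or its projection on the tangent line. Its norm is at most $2$, so the agent never leaves the square. Moreover, $y$ can increase only on the boundary, where $y\le0$. Thus $y\le0$ at all times, and $A_+(\mu_t)=a$ for $t\ge1$. We follow this agent through the three phases.

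* On $[0,1]$ it stays at the origin, by (5.1).
* On $[1,2]$, $\dot x$ has the sign of $a$, so $aw(x)\ge0$. Since $l$ is nondecreasing, (5.1) forces $dl=0$. The agent arrives at $(a,0)$.
* On $[2,T]$ we have $\dot\xi=-\mathbf 1_{\{\xi>0\}}$ and $\dot x=\mathbf 1_{\{\xi=0\}}\,w(x)/(1+w(x)^2)$. Since $\xi_2=\varphi(a)\le1$, the agent is on the boundary throughout $[3,T]$.

If $a\ne0$, the choice of $T$ gives $s(x_T)=\operatorname{sign}a$. If $a=0$, the convergence of $\int_0^1dr/\omega(r)$ provides a solution that leaves the origin to the right at time $2$ and reaches $x=1$ before $T$. This path is admissible. A lower agent pays $-s(x_T)$, so optimality forces $s(x_T)=1$ almost surely. Hence

$$
A_-(\mu_T)=1\ \text{ if }a\ge0,\qquad A_-(\mu_T)=-1\ \text{ if }a<0 .
$$

An upper agent pays $A_-(\mu_T)\,x_1$, so optimality gives $a=-A_-(\mu_T)$. Then $a\ge0$ implies $a=-1$, and $a<0$ implies $a=1$. Both are contradictions. ∎
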